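# NETWORK REINFORCEMENT IN THE TIME OF ONE PREFLOW COMPUTATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the problem of buying capacity on the edges of a connected graph, at minimum cost and within given upper bounds, so that its strength becomes at least $k$. For integer data this asks for a cheapest union of $k$ spanning trees. We give a deterministic strongly polynomial algorithm that takes $O(nm\log(2+n^2/m)+m\log m)$ operations for $n$ vertices, $m$ edges and arbitrary nonnegative real data. When $m=O(n^2)$ this is the bound for a single run of the minimum cut algorithm of Goldberg and Tarjan, and it is $O(n^3)$. The previous deterministic strongly polynomial bounds, due to Gabow and to Barahona, correspond to $n$ such runs.

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed and loops are not. For a family $\Phi$ of disjoint nonempty vertex sets, $\delta(\Phi)$ denotes the edges that join two different members. Weights $x\ge0$ give $G$ *strength* at least $k$ if $x(\delta(\Phi))\ge k(|\Phi|-1)$ for every partition $\Phi$ of $V$. For integer $x$ and $k$, this holds exactly when there are $k$ spanning trees that use each edge $e$ at most $x(e)$ times [Tutte, 1961], [Nash-Williams, 1961].

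Given $k>0$, costs $d\ge0$ and capacities $u\ge0$, the *reinforcement problem* is

$$\min dx \tag{1}$$

subject to

$$x(\delta(\Phi))\ge k(|\Phi|-1)\quad\text{for all partitions }\Phi\text{ of }V, \tag{2}$$

$$0\le x\le u. \tag{3}$$

Links that are already in place are modeled as edges of cost zero.

The problem was reduced to $2m$ minimum cuts in [Cunningham, 1985]. An $O(n^2m\log(n^2/m))$ algorithm appears in [Gabow, 1998]. The algorithm of [Barahona, 2006] costs as much as $n$ runs of the preflow method of [Goldberg and Tarjan, 1988], and Theorem 20 of that paper gives the bound $O(n^4)$. To our knowledge these are the best deterministic strongly polynomial bounds.

Later work is faster when the numbers are small. For integer $k$ and $u$, [Quanrud, 2024] obtains $\tilde O(m+kn^2)$ time. The randomized method of [Fleischmann et al., 2026a] for directed minimum cuts has led to two further results. For unit capacities and polynomially bounded integer costs, [Fleischmann et al., 2026b] find $k$ disjoint spanning trees of minimum cost in randomized $m^{1+o(1)}$ time. In [Chandrasekaran and Sagar, 2026], a most violated inequality (2) is found, with high probability, from $O(\log n)$ maximum flows in networks with $O(m)$ nodes and $O(m\log^2n)$ arcs. This number of flows does not depend on the capacities, so with a bisection (Lemma 8 below) it yields a Monte Carlo strongly polynomial algorithm for (1)-(3). We expect that it can be implemented with $nm\log^{O(1)}n$ operations, although this is not stated there.

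Our main result, Theorem 14, is a deterministic algorithm that solves (1)-(3) and its dual, for arbitrary real $k>0$, $d\ge0$ and $u\ge0$, with

$$O\big(nm\log(2+n^2/m)+m\log m\big)$$

operations. For $m=O(n^2)$ the $n$ preflow computations are thus replaced by the cost of one, and $O(n^4)$ becomes $O(n^3)$. We also show that (1)-(3) is at least as hard as finding the value of a minimum $st$-cut. The improvement is asymptotic, since one subroutine is an almost-linear time flow algorithm for small integers.

The approach is as follows. We round the capacities to $O(\log n)$ bits and solve the rounded problem in $o(nm)$ time. This does not reveal which constraints are tight at the true optimum. It does suffice to build one spanning tree in which every vertex set that might be tight is connected. With this tree, the $n$ networks of [Barahona, 2006] can be replaced by networks of geometrically decreasing size, which are treated one after another with the original numbers.

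Several ingredients are borrowed. Learning structure from a rounded instance goes back to [Tardos, 1985], and our use of arcs with large residual capacity resembles [Orlin, 2013]. The centroid decomposition of a guiding tree was used for directed cuts in [Cen et al., 2021]. Trees in which the members of one optimal partition are connected are obtained by random sampling in [Chandrasekaran and Sagar, 2026]. The removal of dense sets in Section 2.3 comes from work on unweighted arboricity [Gholami et al., 2026].

Section 2 treats the strength test for small integers. Section 3 constructs the tree. Section 4 gives the algorithm, and Section 5 analyzes its minimum cut computations.

We close this section with some conventions. The set of edges with both ends in $S$ is $E(S)$, and $G/\Phi$ is obtained by contracting each member of $\Phi$ and deleting loops. The notation $\tilde O$ hides polylogarithmic factors. An *operation* is an addition, subtraction or comparison of real numbers, or a standard instruction on words of $O(\log m)$ bits. Every real number that we generate is an integer combination of input numbers, and its absolute value is at most $m^{O(1)}$ times the largest of them. So it has polynomial length when the input is rational.

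## 2. TESTING THE STRENGTH WITH SMALL INTEGERS

### 2.1. Strong sets and optimal partitions

The facts in this subsection are known, and they hold for real data. Define the *slack* of a nonempty set $S$ by

$$\Delta_x(S)=k(|S|-1)-x(E(S)).$$

A vector $x\ge0$ is *sparse* if no slack is negative, and then $S$ is *tight* if its slack is zero. By [Edmonds, 1970], $x$ is sparse if and only if $x/k$ is a convex combination of incidence vectors of forests. Moreover the sparse vectors $x\le u$ form a polymatroid, and

$$r(u):=\max\{x(E): x\text{ sparse},\ x\le u\}=\min_\Phi\big\{u(\delta(\Phi))+k(n-|\Phi|)\big\}, \tag{4}$$

where $\Phi$ ranges over the partitions of $V$. This minimization is the *attack problem* of [Cunningham, 1985].

A set $S$ is *$k$-strong*, or just *strong*, if $u(\delta(\Psi))\ge k(|\Psi|-1)$ for every partition $\Psi$ of $S$. For sparse $x$, subtracting the weight inside the members of $\Psi$ gives

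$$x(\delta(\Psi))\ge k(|\Psi|-1)-\Delta_x(S). \tag{5}$$

In particular, the tight sets of a sparse vector $x\le u$ are strong.

**Lemma 1.** *The maximal strong sets form a partition $\Phi(u)$ that attains the minimum in (4). It is the only partition such that*

*(a) every member is strong, and*

*(b) $u(\delta(\Psi))<k(|\Psi|-1)$ for every subfamily $\Psi$ with $|\Psi|\ge2$.*

*Proof.* Take a minimizer with the fewest members. If (a) failed we could split a member, and if (b) failed we could merge a subfamily. Now take any partition with (a) and (b). By (b), no strong set meets two or more members. So by (a) the members are the maximal strong sets. □

It follows that $\Phi(u)$ can only become coarser when $u$ increases, and that $u$ is sparse in $G/\Phi(u)$. Also $\Phi(u)$ is preserved when we contract a subset of a member or delete edges of $\delta(\Phi(u))$.

For $U\subseteq W\subseteq V$ we define a network $D(W,U,u)$ on $W\cup\{s,t\}$, in the manner of [Picard and Queyranne, 1982]. Orient each $e\in E(W)$ arbitrarily, say as $(v,v')$. Give this arc capacity $u(e)$, and add $u(e)$ to the capacity of $(s,v)$. For each $v\in W\setminus U$ add an arc $(v,t)$ of capacity $k$. For every orientation, the cut with source side $\{s\}\cup S$ has capacity

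$$u(E(W))-u(E(S))+k|S\setminus U|. \tag{6}$$

**Lemma 2.** *Let $X$ be the largest subset of $W$ that minimizes (6). Then $X$ contains every strong subset of $W$ that meets $U$. If $U=\{c\}$ and all strong subsets of $W\setminus\{c\}$ are singletons, then $X$ is strong.*

*Proof.* Adding a vertex of $U$ does not increase (6), so $U\subseteq X$. Let $S\subseteq W$ be strong and meet $U$. The partition of $S$ into $S\cap X$ and singletons gives $u(E(S)\setminus E(X))\ge k|S\setminus X|$. Hence $X\cup S$ is a minimizer, and $S\subseteq X$.

In the second case $u$ is sparse on $W\setminus\{c\}$, by Lemma 1. Let $\Psi=\{S_0,\dots,S_l\}$ be a partition of $X$ with $c\in S_0$. Comparing $X$ with $S_0$ in (6) gives $u(E(X))-u(E(S_0))\ge k|X\setminus S_0|$. Therefore

$$u(\delta(\Psi))\ge k|X\setminus S_0|-\sum_{i\ge1}k(|S_i|-1)=kl. \qquad\square$$

Suppose that the maximal strong sets of $G-A$ are known. We contract them and put back the vertices $c\in A$ one by one, each time contracting the set $X$ of Lemma 2. This gives $\Phi(u)$ after $|A|$ maximum flows. With $A=V$ and parallel edges merged, it takes $O(n^4+m)$ operations; compare [Barahona, 1992] and [Anglès d'Auriac et al., 2002]. Our aim is to find a small set $A$ for which $G-A$ is easy.

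### 2.2. Covering by forests

For the rest of Section 2 assume $m\le n^4$. We work in a graph $H$, possibly disconnected, with at most $2n$ vertices and at most $m$ edges. The numbers $k$ and $u(e)$ are integers bounded by a fixed polynomial in $n$. We use two deterministic algorithms.

- A maximum flow with $O(m)$ arcs and polynomially bounded integer capacities can be found in $m^{1+o(1)}$ time [van den Brand et al., 2023].
- A minimum spanning forest can be maintained in $O(\log^4n)$ amortized time per insertion or deletion of an edge [Holm et al., 2001].

Put $\omega=u/k$ and

$$q=\lceil n^{1/8}\rceil,\qquad \epsilon=\frac1{8q},\qquad \lambda=\Big\lceil\frac m{\epsilon^2n}\Big\rceil,\qquad R=\lambda\epsilon^{-2}\lceil\log_2(2n\lambda)\rceil.$$

An edge is *thin* if $\omega(e)<1/\lambda$, and *thick* otherwise. The thin edges have total $\omega$-weight at most $\epsilon^2n$.

We build forests $F_1,\dots,F_R$ by greedy packing, as in [Thorup, 2007]. Let $a(e)$ be the number of forests built so far that contain $e$. The next forest is a minimum spanning forest of the thick edges for the keys $a(e)/\omega(e)$. A thick edge is *short* if at the end $a(e)<(1-2\epsilon)R\,\omega(e)$.

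**Lemma 3.** *The forests can be built in $\tilde O(mq^4)$ time. If $\Phi$ is a partition such that $u$ is sparse in $H/\Phi$, then no edge of $\delta(\Phi)$ is short.*

*Proof.* There are at most $2nR=\tilde O(mq^4)$ changes of a key, which gives the time bound.

Let $C$ be the set of thick edges in $\delta(\Phi)$. Define

$$p(e)=\exp\Big(-\frac{\epsilon\,a(e)}{\lambda\,\omega(e)}\Big),\qquad \Lambda=\sum_{e\in C}\omega(e)p(e).$$

Let $F$ be the next forest, and let $C_\theta=\{e\in C:p(e)\ge\theta\}$. The edges of $F$ with $p\ge\theta$ span all thick edges with $p\ge\theta$. So $F\cap C_\theta$ spans $C_\theta$ in $H/\Phi$, and sparsity gives $|F\cap C_\theta|\ge\omega(C_\theta)$. Integrating over $\theta>0$ yields $p(F\cap C)\ge\Lambda$.

For $e\in F\cap C$ the number $p(e)$ is multiplied by $\exp(-\alpha)$, where $\alpha=\epsilon/(\lambda\omega(e))\le\epsilon$. Since $1-\exp(-\alpha)\ge(1-\epsilon)\alpha$, the term $\omega(e)p(e)$ drops by at least $(1-\epsilon)\epsilon p(e)/\lambda$. Thus each forest multiplies $\Lambda$ by at most $1-(1-\epsilon)\epsilon/\lambda$.

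Initially $\Lambda=\omega(C)\le2n$. So at the end every $e\in C$ satisfies

$$p(e)/\lambda\le\Lambda\le2n\exp\big(-(1-\epsilon)\epsilon R/\lambda\big).$$

Taking logarithms gives $a(e)/\omega(e)\ge(1-\epsilon)R-(\lambda/\epsilon)\ln(2n\lambda)\ge(1-2\epsilon)R$. □

### 2.3. Removing dense sets

The next lemma is a weak form of Theorem 5 in [Gholami et al., 2026]. We include a proof along their lines.

**Lemma 4.** *In $\tilde O(nR)$ time one can find a set $A_0$ of $O((n/q)\log n)$ vertices such that every $S$ disjoint from $A_0$ satisfies*

$$\sum_{i=1}^R|F_i\cap E(S)|\le(1-1/q)R|S|. \tag{7}$$

*Proof.* Add a root $o$. In each forest join one vertex of every component to $o$, and direct the resulting tree towards $o$. Let $\mathrm{in}(S)$ and $\mathrm{out}(S)$ count the arcs entering and leaving $S$ in all the trees. In tree $i$ exactly $|S|-|F_i\cap E(S)|$ arcs leave $S$. So a set that violates (7) has $\mathrm{out}(S)<R|S|/q$, and this stays true when arcs are deleted.

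For $v\ne o$ let $b(v)=2R/q+\mathrm{in}(v)-\mathrm{out}(v)$, which is an integer. If $b(v)<0$, then $v$ is a leaf of some tree. Remove it from that tree and update $b$. Repeat this until $b\ge0$. A value $b(v)$ rises only when it is negative, and then by one. Hence the vertices that end with $b(v)>0$ still belong to every tree. The sum of all values $b(v)$ is at most $4nR/q$.

For each tree, place the vertices with $b(v)>0$ on a line in preorder, as consecutive segments of length $b(v)$. Cut the line into windows of length $R/2$, discarding an incomplete last window. The vertices whose segments overlap a given window form a *block*. Every block has $b$-weight at least $R/2$, so $2b/R$ is a fractional transversal of the blocks, of size at most $8n/q$. The greedy transversal exceeds the fractional optimum by a factor at most $1+\ln N$, where $N$ is the number of blocks [Lovász, 1975]. We take it as $A_0$. The trees and the blocks have total size $O(nR)$, which gives the time bound.

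Let $S$ violate (7). After the deletions,

$$b(S)=2R|S|/q+\mathrm{in}(S)-\mathrm{out}(S)>\mathrm{in}(S)+\mathrm{out}(S).$$

So some tree has fewer than $b(S)/R$ arcs with exactly one end in $S$. A depth-first tour of this tree enters $S$ fewer than $b(S)/R$ times. Hence on its line some run of consecutive vertices of $S$ has length greater than $R$. This run contains a block, so $S$ meets $A_0$. □

Once the dense sets are gone, one flow confines the strong sets through a whole group of vertices to a small region. Similar steps appear in [Quanrud, 2025] and [Gholami et al., 2026]. Put $k'=(1-2\epsilon)k$.

**Algorithm A**

- **Step 1.** Build the forests. If the short edges have more than $n/q$ distinct ends, contract these edges and repeat Step 1.
- **Step 2.** Let $A$ consist of $A_0$, the ends of the short edges, and the vertices whose incident thin edges have $\omega$-weight greater than $\epsilon$.
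- **Step 3.** Split the set $W$ of remaining vertices into $O(n/q)$ groups of at most $q$ vertices. For each group $U$, let $X_U$ be the largest minimizer of (6) with $k'$ in place of $k$.

**Lemma 5.** *Algorithm A takes $n^{7/8}m^{1+o(1)}$ time. It contracts only edges inside members of $\Phi(u)$, and none if $u$ is sparse. In the resulting graph $|A|=O((n/q)\log n)$ and $|X_U|\le4q^2$. Every $k'$-strong set that avoids $A$ and meets a group $U$ lies in $X_U$.*

*Proof.* The claims about contraction follow from Lemma 3, applied to $\Phi(u)$ or to the partition into singletons. Each round of contractions removes more than $n/(2q)$ vertices, so Step 1 takes $\tilde O(mq^5)$ time in total. Step 3 takes $O(n/q)$ maximum flows, whose capacities are integers after multiplication by $4q$. The three parts of $A$ have sizes $O((n/q)\log n)$, at most $n/q$, and at most $2\epsilon n$.

For $S\subseteq W$, inequality (7) and the choice of $A$ give

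$$\omega(E(S))\le\frac{1-8\epsilon}{1-2\epsilon}|S|+\frac\epsilon2|S|\le(1-4\epsilon)|S|.$$

Comparing $X_U$ with the empty set in (6) now gives $(1-2\epsilon)(|X_U|-q)\le(1-4\epsilon)|X_U|$. Thus $|X_U|\le q/(2\epsilon)=4q^2$. The last claim follows from Lemma 2. □

**Theorem 6.** *Under the assumptions of Section 2.2, the partition $\Phi(u)$ of $H$ can be found deterministically in $n^{7/8}m^{1+o(1)}$ time.*

*Proof.* Run Algorithm A, and let $H$ now denote the contracted graph. For each group $U$ apply the method of Section 2.1 to the subgraph induced by $X_U$. This takes $O(q^8+m)=O(m)$ time per group. By Lemma 5, the sets found that meet $U$ are exactly the maximal strong sets of $H-A$ that meet $U$. Finally put back the vertices of $A$, using $|A|$ maximum flows. □

## 3. FINDING A GUIDE TREE

### 3.1. The greedy vector

We return to $G$ and to real data. Number the edges so that $d(e_1)\le\dots\le d(e_m)$, and let $E_i=\{e_1,\dots,e_i\}$. Let $u_i$ agree with $u$ on $E_i$ and vanish elsewhere. Write $r_i=r(u_i)$ and $\Phi_i=\Phi(u_i)$ for $0\le i\le m$, and put $\Phi_{m+1}=\{V\}$. Each of these partitions refines the next. They are encoded by the numbers

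$$\tau(e)=\min\{i:e\notin\delta(\Phi_i)\},$$

since the members of $\Phi_i$ are the components formed by the edges with $\tau(e)\le i$.

The *greedy vector* of a polymatroid is obtained by raising the coordinates in order, each as far as possible. Its coordinates are the successive differences of the rank function [Edmonds, 1970]. For the sparse vectors below $u$ it is

$$x^*(e_i)=r_i-r_{i-1}.$$

Since $x^*(E_i)=r_i$, equality in (4) gives, for $0\le i\le m$,

$$x^*=u\ \text{ on }E_i\cap\delta(\Phi_i),\qquad x^*(E_i\cap E(S))=k(|S|-1)\ \text{ for }S\in\Phi_i. \tag{8}$$

So each $S\in\Phi_i$ is tight for $x^*$, and $x^*$ vanishes on $E(S)\setminus E_i$.

The dual of (1)-(3) maximizes $\sum_\Phi k(|\Phi|-1)\gamma_\Phi-u\beta$ over $\gamma,\beta\ge0$, subject to

$$\sum_{\Phi:\,e\in\delta(\Phi)}\gamma_\Phi\le d(e)+\beta(e)\quad\text{for all }e\in E. \tag{9}$$

The next lemma restates results of [Cunningham, 1985] and [Barahona, 2006].

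**Lemma 7.** *If $\Phi_m\ne\{V\}$, then (1)-(3) is infeasible. Otherwise $x^*$ is optimal, and $\tau$ gives an optimal dual solution.*

*Proof.* In the first case Lemma 1(b) shows that $u$ violates (2) for $\Phi_m$. In the second case $V$ is tight, so $x^*$ is feasible by (5).

Put $d(e_0)=0$. Starting from $\gamma=0$, add $d(e_{i+1})-d(e_i)$ to $\gamma_{\Phi_i}$ for $0\le i<m$. The left side of (9) is then $d(e_{\tau(e)})$, and we set $\beta(e)=\max\{0,d(e_{\tau(e)})-d(e)\}$.

By (8), $x^*$ satisfies (2) with equality for each $\Phi_i$. If $x^*(e_j)>0$, then $\tau(e_j)\ge j$, so (9) is an equation for $e_j$. If $\beta(e_j)>0$, then $\tau(e_j)>j$, so $x^*(e_j)=u(e_j)$. Thus complementary slackness holds. □

The following bisection is the usual one for nested partitions.

**Lemma 8.** *One can compute $\tau$ and $x^*$ by finding the maximal strong sets of $O(\log m)$ graphs, each with at most $2n$ vertices and $m$ edges, and performing $O(m\log m)$ further operations.*

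*Proof.* For $a<b$, let $G_{a,b}$ consist of the edges of $G/\Phi_a$ with $\tau(e)\le b$, without isolated vertices. It has at most $2(|\Phi_a|-|\Phi_b|)$ vertices. We start with $G_{0,m+1}=G$.

If $b>a+1$, take $i=\lfloor(a+b)/2\rfloor$ and find the maximal strong sets of $G_{a,b}$ for $u_i$. By the remarks after Lemma 1, the edges inside these sets are those with $a<\tau(e)\le i$. They form $G_{a,i}$, and contracting them gives $G_{i,b}$.

The graphs at one level of this recursion have at most $2n$ vertices and $m$ edges in total, so we treat their disjoint union as one graph. When $\tau$ is known, one sweep computes all values

$$r_i=u(\{e_j:j\le i<\tau(e_j)\})+k(n-|\Phi_i|). \qquad\square$$

### 3.2. Connecting the nearly tight sets

A nonempty vertex set is a *subtree* of a spanning tree $T$ if it induces a connected subgraph of $T$. We call $T$ a *guide tree* if every tight set of $x^*$ is a subtree. We shall find one without knowing $x^*$. Let $K$ be the smallest power of two greater than $18m^5$.

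**Lemma 9.** *Assume $m\le n^4$. Let $\hat x$ be an integer vector that is sparse for the parameter $K$, and let $\Delta(S)=K(|S|-1)-\hat x(E(S))$. In $n^{7/8}m^{1+o(1)}$ time one can find a spanning tree in which every nonempty set with $\Delta(S)\le m^2$ is a subtree.*

*Proof.* Call these sets *nearly tight*. Merge parallel edges, adding their weights. We shall use $n\le2m$.

*Regions.* Run Algorithm A on $\hat x$ and $K$; it contracts nothing. Put $W_c=V$ for $c\in A$, and $W_c=X_U$ for $c$ in a group $U$. Since $m^2\le2\epsilon K$, inequality (5) shows that a nearly tight set $S$ is $(1-2\epsilon)K$-strong. So by Lemma 5 there is a vertex $c$ with $c\in S\subseteq W_c$.

*Chains.* For each $c$ find a maximum flow in $D(W_c,\{c\},\hat x)$, with parameter $K$. By (6) and sparsity it saturates the arcs leaving $s$. Delete $s$ from the residual network. For $c\in S\subseteq W_c$, the total residual capacity leaving $S$ is then $\Delta(S)$.

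Call a residual arc *large* if its residual capacity exceeds $m^2$. Let $\mathcal L_c$ consist of the sets $S$ with $c\in S\subseteq W_c$ that no large arc leaves. This family is closed under union and intersection. It contains every nearly tight set $S$ with $c\in S\subseteq W_c$, and in particular $\{c\}$. At most $m+n$ residual arcs leave a set, so

$$\Delta(S)\le3m^3\quad\text{for all }S\in\mathcal L_c. \tag{10}$$

A maximal chain of $\mathcal L_c$ is found in linear time, as in [Picard and Queyranne, 1980]. In the graph of large arcs, discard $t$ and the vertices that reach it. Then add the strongly connected components one at a time in reverse topological order, starting from $\{c\}$. Let $\mathcal C$ be the list of the sets in all these chains. It has at most $n^2$ entries.

*The tree.* Call an edge *heavy* if $\hat x(e)>6m^3$. Give each heavy edge a score equal to the number of entries of $\mathcal C$ that contain both its ends. Let $F$ be a forest of heavy edges with maximum score, and extend it to a spanning tree $T$. This is the classical construction of join trees [Bernstein and Goodman, 1981].

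We claim that $F$ connects every $S\in\mathcal C$, meaning that $|F\cap E(S)|=|S|-1$. Take a random forest whose expected incidence vector is $\hat x/K$. It contains an edge that is not heavy with probability at most $6m^4/K$. By Markov's inequality it fails to connect $S$ with probability at most $\Delta(S)/K$. By (10), the sum of all these probabilities is at most

$$(6m^4+3m^3n^2)/K\le18m^5/K<1.$$

So some forest of heavy edges has score $\sum_{S\in\mathcal C}(|S|-1)$. The score of $F$ is $\sum_{S\in\mathcal C}|F\cap E(S)|$, and each term is at most $|S|-1$. The claim follows.

*From the chains to all sets.* Let $S,S'\in\mathcal L_c$, and let $B$ be the set of edges between $S\setminus S'$ and $S'\setminus S$. Then

$$\Delta(S)+\Delta(S')=\Delta(S\cup S')+\Delta(S\cap S')+\hat x(B).$$

By (10), $B$ has no heavy edge. Hence the function $\varphi(S)=|S|-1-|F\cap E(S)|$ satisfies

$$\varphi(S)+\varphi(S')=\varphi(S\cup S')+\varphi(S\cap S')\quad\text{on }\mathcal L_c. \tag{11}$$

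Let $\{c\}=S_0\subset\dots\subset S_l$ be the chain chosen for $c$. The function $\varphi$ vanishes on it, and $S_l$ is the largest member of $\mathcal L_c$. Take any $S\in\mathcal L_c$. Since the chain is maximal, $(S\cap S_j)\cup S_{j-1}$ is either $S_{j-1}$ or $S_j$. Applying (11) to $S\cap S_j$ and $S_{j-1}$ gives $\varphi(S\cap S_j)=\varphi(S\cap S_{j-1})$. Therefore $\varphi(S)=\varphi(\{c\})=0$, and $S$ is a subtree of $T$.

*Time.* The flow, the chain and its contribution to the scores take $m^{1+o(1)}$ time for each $c\in A$. For every other vertex they take $O(|W_c|^3)=O(q^6)$ time, after $O(m)$ time per group to extract the subgraph. The total is $n^{7/8}m^{1+o(1)}$. □

**Theorem 10.** *If $m\le n^4$, then for arbitrary real data a guide tree can be found deterministically with $n^{7/8}m^{1+o(1)}$ operations.*

*Proof.* Sparse vectors have no entry above $k$, so replacing $u(e)$ by $\min\{u(e),k\}$ changes no $r_i$. Define

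$$\hat u(e)=\big\lfloor K\min\{u(e),k\}/k\big\rfloor.$$

Binary long division finds this integer with $O(\log m)$ additions, subtractions and comparisons. By Lemma 8 and Theorem 6 we can compute the values $\hat r_i$ and the greedy vector $\hat x$ for $\hat u$ and $K$, with the same order of the edges.

The minimum in (4) shows that $0\le(K/k)r_i-\hat r_i\le m$. So $|\hat x(e)-(K/k)x^*(e)|\le m$ for every edge. Hence every tight set of $x^*$ has slack at most $m^2$ for $\hat x$, and Lemma 9 gives a guide tree. □

## 4. THE ALGORITHM

Let $T$ be a guide tree. A *centroid* of a subtree $W$ is a vertex $c\in W$ whose removal splits $W$ into subtrees with at most $|W|/2$ vertices each. Choose a centroid of $V$, and continue recursively in the subtrees that remain. We call the resulting pairs $(W,c)$ *pieces*. The pieces at depth $i$ are disjoint and have at most $n/2^i$ vertices each. For every subtree $S$ there is a piece with $c\in S\subseteq W$.

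For a piece $(W,c)$, let $\mathcal S$ be the family of subtrees $S$ with $c\in S\subseteq W$. Given $x\ge0$, define

$$Q(W,c,x)=\big\{x'\in\mathbb R^{E(W)}:\ 0\le x'\le x,\quad x'(E(S))\le k(|S|-1)\text{ for }S\in\mathcal S\big\}.$$

The number of edges of $T$ on the paths from $c$ to the ends of an edge set is a monotone submodular function of that set. The set $Q(W,c,x)$ is the polymatroid of $k$ times this function, intersected with a box. So it is a polymatroid, and its greedy vector is $x'(e_j)=h_j-h_{j-1}$, where

$$h_j=\min_{S\in\mathcal S}\Big\{k(|S|-1)+x\big((E_j\cap E(W))\setminus E(S)\big)\Big\}. \tag{12}$$

**Algorithm B**

- **Step 0.** Sort the edges by cost. Find a guide tree and its pieces. Set $x\leftarrow u$.
- **Step 1.** Treat the pieces in order of decreasing depth. For a piece $(W,c)$, replace $x$ on $E(W)$ by the greedy vector of $Q(W,c,x)$.
- **Step 2.** Return $x$.

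The rounded numbers are used only in Step 0.

**Lemma 11.** *Algorithm B returns $x^*$.*

*Proof.* The vector $x$ never increases. After $(W,c)$ has been treated,

$$x(E(S))\le k(|S|-1)\quad\text{for every subtree }S\subseteq W, \tag{13}$$

because $S$ either contains $c$ or lies in a deeper piece.

We show that $x\ge x^*$ throughout. Suppose this holds just before $(W,c)$ is treated, and let $x'$ be the new vector. Take $e_j\in E(W)$ with $x^*(e_j)>0$. The greedy rule raises $x'(e_j)$ as far as possible. So it suffices to prove

$$x'(E_{j-1}\cap E(S))+x^*(e_j)\le k(|S|-1) \tag{14}$$

for every $S\in\mathcal S$ that contains both ends of $e_j$.

Let $\Psi=\{P_1,\dots,P_l\}$ consist of the members of $\Phi_{j-1}$ that meet $S$. Since $x^*(e_j)>0$, we have $e_j\in\delta(\Psi)$. Each $P_i$ is tight for $x^*$ and hence a subtree, so $S\cap P_i$ is a subtree too. By (13),

$$\sum_{i=1}^l x'(E(S\cap P_i))\le k(|S|-l).$$

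On $E_{j-1}\cap\delta(\Psi)$ we have $x'\le u=x^*$, by (8). Therefore

$$x'(E_{j-1}\cap\delta(\Psi))+x^*(e_j)\le x^*(\delta(\Psi))\le k(l-1).$$

The last inequality holds because each $P_i$ is tight and their union has nonnegative slack. Adding the two displayed bounds gives (14).

At the end $x^*\le x\le u$, and (13) applies to every member of $\Phi_m$. Hence

$$x(E)\le u(\delta(\Phi_m))+k(n-|\Phi_m|)=x^*(E),$$

and so $x=x^*$. □

The same pieces give the dual solution.

**Lemma 12.** *Given $x^*$, one can find $\tau$ and the distinct partitions $\Phi_i$ with one maximum flow in $D(W,\{c\},x^*)$ for each piece and $O(nm)$ further operations.*

*Proof.* As in Lemma 9, delete $s$ from the residual network. A set $S$ with $c\in S\subseteq W$ is tight exactly when no residual arc leaves it. So for $v\in W\setminus\{c\}$, one search finds the smallest tight set $Z$ with $c,v\in Z\subseteq W$, or shows that there is none. If $Z$ exists, mark the pair $\{c,v\}$ with the largest $j$ such that $e_j\in E(Z)$ and $x^*(e_j)>0$.

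If the mark is at most $i$, then $Z$ is strong for $u_i$ by (5), so $c$ and $v$ lie in one member of $\Phi_i$. Conversely, let $S\in\Phi_i$ with $i\le m$, and take a piece with $c\in S\subseteq W$. For each $v\in S\setminus\{c\}$ we have $Z\subseteq S$, and the mark is at most $i$ by (8). Thus the members of $\Phi_i$ are the components formed by the pairs with mark at most $i$.

The searches at depth $i$ take $O(mn/2^i)$ operations. There are $O(n\log n)$ pairs and at most $n$ distinct partitions, so the partitions and $\tau$ can be listed in $O(nm)$ time. □

## 5. SOLVING THE MINIMUM CUT PROBLEMS OF A PIECE

Fix a piece $(W,c)$, and put $\nu=|W|$ and $M=|E(W)|+\nu$. Consider $D(W,\{c\},x)$ built from the edges of $E_j$ only. For each $v\ne c$ add an arc of capacity $k\nu$ from $v$ to the next vertex on the path of $T$ to $c$. No minimum cut contains such an arc, since $S=W$ gives capacity $k(\nu-1)$. The remaining cuts correspond to the sets in $\mathcal S$ and to $S=\emptyset$, which has the same capacity as $\{c\}$. By (6), the minimum cut capacity is $h_j$.

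We therefore insert the edges one at a time and keep the labels between insertions, as in [Gallo et al., 1989] and [Barahona, 2006]. There may be far more than $\nu$ insertions. To make them cheap we always select an active vertex of highest label.

### 5.1. The preflow method with dynamic trees

We recall the method of [Goldberg and Tarjan, 1988]. The arcs leaving $s$ stay saturated, so they only supply excess, and we omit $s$. The labels satisfy $\ell(t)=0$, $0\le\ell(v)\le\nu+1$, and $\ell(v)\le\ell(w)+1$ for every residual arc $(v,w)$. A residual arc is *admissible* if $\ell(v)=\ell(w)+1$. A vertex $v\in W$ is *active* if it has positive excess and $\ell(v)\le\nu$. When no vertex is active, no vertex of $W$ with excess can reach $t$ by residual arcs. Then the excess of $t$ equals the minimum cut capacity.

We maintain a forest of admissible arcs, directed towards the roots, in which only roots have excess. Each tree has at most $z$ vertices, where $z\ge2$ is a parameter. Linking, cutting, finding a root or a size, and searching or updating a path to the root take $O(\log z)$ amortized time each [Sleator and Tarjan, 1985].

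The procedure *Send*$(v)$ repeats the following while $v$ has excess and is not a root: push as much as possible from $v$ to its root, and cut the arcs that become saturated. A *step* selects an active vertex $v$ of highest label and examines the current arc $(v,w)$ of its list.

- *Advance.* If the arc is not admissible, move to the next arc. At the end of the list, *relabel*: cut off the children of $v$, increase $\ell(v)$ by one, and restart the list.
- *Link.* If the arc is admissible and the trees of $v$ and $w$ have at most $z$ vertices together, link $v$ to $w$ and call Send$(v)$.
- *Push.* Otherwise push as much as possible along $(v,w)$ and call Send$(w)$.

### 5.2. Inserting an edge

We begin with the arcs into $t$ and the arcs coming from $T$, with zero flow and zero labels. To insert $e=\{v,w\}$, name its ends so that $\ell(v)\le\ell(w)$, and orient it as $(v,w)$. This is allowed because (6) does not depend on the orientation. Give the arc capacity $x(e)$ and flow zero, add $x(e)$ to the excess of $v$, and call Send$(v)$.

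The labels stay valid, and the new arc is admissible in neither direction. We then perform steps until no vertex is active, and read the new value $h_j$ at $t$.

### 5.3. Counting the operations

**Lemma 13.** *All insertions for a piece take $O\big((\nu M+\nu^3/z)\log z\big)$ operations.*

*Proof.* Labels never decrease, and an arc keeps its capacity once it has been inserted. So there are $O(\nu^2)$ relabels and $O(\nu M)$ advances. Between two saturations of a residual arc the label of its tail increases, so there are $O(\nu M)$ saturations. Every cut is caused by a saturation or by a relabel of the head of the arc. Hence there are $O(\nu M)$ cuts, and so $O(\nu M)$ links.

We keep the active vertices in buckets by label. The pointer to the highest bucket rises by at most $\nu$ per insertion and by at most one per relabel, so moving it costs $O(\nu M)$. A call of Send uses $O(1)$ tree operations, plus $O(1)$ for each cut.

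It remains to count the *plain* steps, which are the Push steps that saturate no arc. A plain step leaves the forest unchanged and moves all the excess of $v$ to the root $v'$ of the tree of $w$.

Consider the number of vertices with positive excess. Insertions and steps that are not plain increase it by $O(\nu M)$ in total. A plain step does not increase it, and decreases it if $v'$ already had excess. So there are $O(\nu M)$ plain steps in which $v'$ already had excess.

In each remaining plain step, one of the two trees has more than $z/2$ vertices. Charge the step to that tree. Divide the computation into *phases* at the relabels and insertions; there are $O(\nu^2+M)$ phases. Within a phase the selected labels do not increase, and flow only moves to lower labels. So a vertex that has been selected receives no more flow in that phase. Also, a root keeps its excess until it is selected. Hence, among the charged steps of a phase, a vertex occurs at most once as $v$ and at most once as $v'$.

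It follows that a tree is charged at most twice per phase while it remains unchanged. A charged tree either existed at the start of the phase or was created during it by a link or a cut. There are at most $2(\nu+1)/z$ trees of the first kind in each phase. The number of charges is therefore

$$O\big(\nu M+(\nu^2+M)\nu/z\big)=O(\nu M+\nu^3/z). \qquad\square$$

**Theorem 14.** *Let $G$ be a connected graph with $n$ vertices and $m$ edges, and let $k>0$, $u\ge0$ and $d\ge0$ be real. A deterministic algorithm finds optimal solutions of (1)-(3) and its dual, or a partition that proves infeasibility, with*

$$O\big(nm\log(2+n^2/m)+m\log m\big)$$

*operations. It also solves the attack problem (4). The primal solution is integral if $k$ and $u$ are integral, and the dual solution is integral if $d$ is integral.*

*Proof.* By Lemma 7 it suffices to compute $x^*$ and $\tau$. The partition $\Phi_m$ solves the attack problem, and the integrality claims follow from the formulas in Section 3.1.

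If $m>n^4$, use Lemma 8 with the $O(n^4+m)$ method of Section 2.1. This takes $O(m\log m)$ operations.

If $m\le n^4$, use Algorithm B and then Lemma 12. By Theorem 10, Step 0 takes $n^{7/8+o(1)}m=O(nm)$ operations. Use $z=\lceil2+n^2/m\rceil$ in every piece. The pieces at depth $i$ satisfy $\nu\le n/2^i$, $\sum\nu\le n$ and $\sum M\le m+n$. By Lemma 13, Step 1 takes

$$O\Big(\sum_{i\ge0}\Big(\frac{n(m+n)}{2^i}+\frac{n^3}{4^iz}\Big)\log z\Big)=O(nm\log z)$$

operations. The flows of Lemma 12 are found by the same procedure without the arcs of $T$. In those networks all the excess reaches $t$, so the final preflows are flows. □

Theorem 20 of [Barahona, 2006] is stated for an extended formulation with vertex variables $y$ and a root $\rho$. Its constraints are $y(V)=0$ and $x(\delta(S,V\setminus S))+y(S)\ge2k$ for nonempty $S$, with right side $0$ when $\rho\in S$. To solve it, let $y(v)$ be $2k$ minus the $x^*$-weight of the edges at $v$, and subtract a further $2k$ at $\rho$. The left side becomes $2k|S\setminus\{\rho\}|-2x^*(E(S))$. So the constraints hold, because $x^*$ is sparse and $V$ is tight.

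### 5.4. Comparing with the maximum flow problem

**Theorem 15.** *(a) If $m\le n^4$, then $x^*$ can be computed deterministically with $n^{7/8}m^{1+o(1)}$ operations plus $O(\log^2n)$ maximum flows in networks with $O(n)$ vertices, $O(m)$ arcs and real capacities.*

*(b) Finding the capacity of a minimum $st$-cut in a directed network reduces in linear time to finding the optimal value of (1)-(3).*

*Proof.* (a) Fix a piece. Let $S_j$ be the largest minimizer in $\mathcal S$ of the submodular function $g_j(S)=k(|S|-1)-x(E_j\cap E(S))$. It attains the minimum in (12). For $i<j$,

$$g_j(S_i\cup S_j)-g_j(S_j)\le g_i(S_i\cup S_j)-g_i(S_j)\le g_i(S_i)-g_i(S_i\cap S_j)\le0,$$

so $S_i\subseteq S_j$. We find this chain by bisection on $j$, starting from $S_0=\{c\}$ and $S_{m+1}=W$.

When $S_a$ and $S_b$ are known, the cut problem for an intermediate index involves only the vertices of $S_b\setminus S_a$ and the edges of $E(S_b)\setminus E(S_a)$. These sets are disjoint over all intervals at one level of the bisection and all pieces at one depth. So one maximum flow solves all these problems together. There are $O(\log n)$ levels and $O(\log n)$ depths. The values $h_j$ follow from the chain in one sweep.

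(b) Let $N$ be the set of vertices other than $s$ and $t$. Regard the arcs inside $N$ as undirected edges with the same capacities $u$. Let $b(v)$ be the capacity from $v$ to $N\cup\{t\}$, minus the capacity from $s$ to $v$. The cut with source side $\{s\}\cup S$ has capacity $\kappa+b(S)-u(E(S))$, where $\kappa$ is the capacity leaving $s$.

Choose $k$ larger than the total capacity. Add a vertex $o$ and edges $\{o,v\}$ of capacity $k-b(v)$ for $v\in N$, and let $E$ be the resulting edge set. In an optimal partition for (4), the members that avoid $o$ are singletons. Hence

$$r(u)=u(E)+\min_{S\subseteq N}\{b(S)-u(E(S))\}.$$

Give all these edges cost zero, and add a second copy of each $\{o,v\}$ with cost one and capacity $k$. By Lemma 7 the optimal value of (1)-(3) is $k|N|-r(u)$, which determines the minimum cut capacity. □
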